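\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theo]{Remark}

\def\RM{\mathbb{R}}
\def\PM{\mathbb{P}}
\def\EM{\mathbb{E}}
\def\IM{\mathbb{I}}
\def\cA{\mathcal{A}}
\def\cG{\mathcal{G}}
\def\cN{\mathcal{N}}
\def\cP{\mathcal{P}}
\def\cR{\mathcal{R}}
\def\cU{\mathcal{U}}
\DeclareMathOperator{\Var}{Var}

\title{Asymptotically efficient estimators for heteroscedastic\\
regression models with infinite variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regression function of smoothness $\beta>1$ is estimated at a point. The noise has an unknown scale function of smoothness $\gamma$ and an unknown centered law with only a moment of order $q<2$. For $q>(2\beta+1)/(\beta+1)$ and $\gamma>\beta$ we find the exact asymptotic minimax absolute error risk on weak H\"older classes and construct an estimator attaining it. We also find the minimax rate for all $q\in(1,2)$ and $\gamma>0$, which shows that neither threshold can be lowered.
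\end{abstract}

\section{Introduction}

Let a regression function $S$ be observed through
\begin{equation}\label{model}
y_k=S(x_k)+g(x_k)\xi_k,\qquad x_k=k/n,\quad 1\le k\le n.
\end{equation}
The scale $g=g(\cdot,S)$ is unknown and may depend on $S$. The $\xi_k$ are independent, with a common unknown law $P$ of mean zero. The value of $S$ at a point $z_0\in(0,1)$ is to be estimated under absolute error loss. The law $P$ need not be symmetric, and need not have a density or a variance.

For this model \citet{brua} proved that a kernel estimator is asymptotically efficient on the weak H\"older classes of \citet{gp06}, for $1<\beta\le2$. The rate is $n^{\beta/(2\beta+1)}$, and the constant is $1/\sqrt\pi$ in the limit where the weak H\"older constant $\delta$ goes to zero. That theorem requires unit variance and a bounded moment of order $2+\varepsilon$.

On ordinary H\"older balls with Gaussian noise, kernel estimators come close to the minimax constant \citep{dl}; see \citet{young} for recent lower bounds. For an unknown noise law of finite variance, \citet{yss} replace the variance by the inverse Fisher information and reach the minimax quadratic risk on such balls up to a factor. The robust minimax theory of \citet{ln} also assumes a finite variance. Heavier tails are allowed by \citet{cl}, for symmetric noise, and in the location-scale rates of \citet{zy}. We know of no sharp pointwise constant for the regression mean under asymmetric noise of infinite variance.

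Here we carry the efficiency theorem below two moments and find where it stops. Assume only that $\EM|\xi_1|^q\le1$ for some $q\in(1,2)$, and that $g$ has smoothness $\gamma$. If
\begin{equation}\label{H}
q>\frac{2\beta+1}{\beta+1}\qquad\text{and}\qquad\gamma>\beta,
\end{equation}
then the rate $n^{\beta/(2\beta+1)}$ survives. We obtain the exact constant for every $\beta>1$, every fixed $\delta$ and every closed class of noise laws containing a law of finite Fisher information. One estimator serves for all these classes. For $\beta=2$, any moment of order above $5/3$ is enough. Without (\ref{H}), we prove that the minimax rate is $n^\varrho$, where
\begin{equation}\label{rho}
\varrho=\min\left\{\frac{\beta}{2\beta+1+(q'-2)(\beta-\gamma)_+},\ \frac1{q'}\right\},
\qquad q'=\frac q{q-1}.
\end{equation}
Thus the smoothness of the scale, which has no effect on the rate under a variance bound, enters the rate once that bound is dropped.

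Our estimator splits the data into a robust part and residuals, and smooths each residual with a bandwidth that increases with its size. Several of its ingredients are known. Block medians with a separately estimated bias are used by \citet{bcz}. One-step adaptation to an unknown law goes back to \citet{stone}, and the use of the least informative law to Huber \citep[see][]{huber}. Centering a score by means of a wider window is the main idea of \citet{yss}.

Section 2 defines the classes and the risk. Section 3 gives the estimator and the sharp bounds under (\ref{H}), and section 4 treats all other values of $q$ and $\gamma$. The proofs occupy section 5 and rest on the lemmas of appendix A.

\section{Statement of the problem}

Fix $\beta>1$, $\gamma>0$, $1<q<2$, $0<\delta<1$ and $0<g_\star<g^\star$. Write $\|\cdot\|$ for the supremum norm. The weak H\"older class at $z_0$ with bandwidth $h$ is
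$$
\cU_\delta(h)=\left\{S\in C^1[0,1]:\ \|S'\|\le\delta^{-1},\
\left|\int_{-1}^1\big(S(z_0+hu)-S(z_0)\big)du\right|\le\delta h^\beta\right\}.
$$
Let $\cU_\delta$ be the intersection of these classes over $0<h\le z_0\wedge(1-z_0)$. With $r$ the largest integer strictly below $\gamma$, the class of scales is
$$
\cG_\gamma=\{g:\ g\ge g_\star,\ \|g\|_\gamma\le g^\star\},\qquad
\|g\|_\gamma=\max_{0\le i\le r}\|g^{(i)}\|+\sup_{x\ne y}\frac{|g^{(r)}(x)-g^{(r)}(y)|}{|x-y|^{\gamma-r}}.
$$
The noise law belongs to
$$
\cP_q=\left\{P:\ \int x\,dP=0,\ \int|x|^q\,dP\le1\right\}.
$$
Since $q>1$, this set is compact for weak convergence. The Fisher information $I(P)$ is $\int p'^2/p$ if $P$ has an absolutely continuous density $p$, and $+\infty$ otherwise. By Theorem 4.2 of \citet[Chapter 4]{huber} and mollification,
\begin{equation}\label{fisher}
I(P)=\sup\left\{\frac{(\int\psi'\,dP)^2}{\int\psi^2\,dP}:\ \psi\in C_c^\infty(\RM),\ \int\psi^2\,dP>0\right\}.
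\end{equation}
For $\cP\subset\cP_q$ put $I(\cP)=\inf_{P\in\cP}I(P)$.

From now on
$$
D=2\beta+1+(q'-2)(\beta-\gamma)_+,\qquad h=n^{-1/D},\qquad
\varphi_n=n^\varrho=h^{-\beta}\wedge n^{1/q'}.
$$
Under (\ref{H}) these are the usual $h=n^{-1/(2\beta+1)}$ and $\varphi_n=h^{-\beta}=\sqrt{nh}$. The risk of an estimator $\tilde S$ of $S(z_0)$ over $\cP\subset\cP_q$ is
\begin{equation}\label{risk}
\cR_n(\tilde S,\cP)=\sup_{P\in\cP}\ \sup_{g\in\cG_\gamma}\ \sup_{S\in\cU_\delta(h)}
\varphi_n\,\frac{\EM|\tilde S-S(z_0)|}{g(z_0)}.
\end{equation}

\begin{remark}
The weak H\"older condition is imposed at one bandwidth, as in \citet[Definition 2.1]{gp15}. \citet{brua} states it for all bandwidths, but checks it for the least favourable functions only at $h=n^{-1/(2\beta+1)}$. The constant $1/\sqrt\pi$ requires the one-bandwidth reading. Indeed, on $\cU_\delta$ and with unit variance, the average over a window $\lambda$ times wider has normalized risk at most $(\delta\lambda^\beta/2+g^\star/\sqrt{2\lambda})/g_\star+o(1)$, which is small for large $\lambda$ and small enough $\delta$. The rates of section 4 hold under both readings.
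\end{remark}

\begin{remark}
Our upper bounds are uniform in the pair $(S,g)$. They therefore allow any dependence of $g$ on $S$ for which $g(\cdot,S)\in\cG_\gamma$. For example, section 3 covers $g^2(x,S)=G(x)+\int_0^1V(S(t))dt$ with $G>0$ smooth and $V\ge0$ bounded. A scale of the form $G(x,S(x))$ is in general no smoother than $S$ and falls under section 4.
\end{remark}

\section{Lower and upper bounds}

We first build an estimator for each pair $a=(m,\psi)$, where $m$ is a multiple of $7$ and $\psi\in C_c^\infty(\RM)$. For $u\in\RM^m$, cut the coordinates into consecutive groups of seven and let $M(u)$ be the mean of the $m/7$ group medians. The size seven ensures that these medians have a fourth moment. Set
$$
e(u)=\frac1m\sum_{k=1}^mu_k-M(u),\qquad
\Psi(u)=\frac1m\sum_{k=1}^m\psi\big(u_k-M(u)\big),\qquad T=M+\Psi.
$$
For $1\le j\le n/m$, block $j$ consists of the indices $(j-1)m<k\le jm$. Put $t_j=jm/n$, and let $e_j,\Psi_j,T_j$ be the values of $e,\Psi,T$ at the observations of block $j$. We say that a block lies in an interval if all its design points do. Let $J$ be the set of blocks lying in $[z_0-h,z_0+h]$.

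Take a Lipschitz kernel $K$ supported in $[-1,1]$, with $\int K=1$ and $\int u^iK(u)du=0$ for $1\le i\le r$. Define the weights
$$
w_j(H)=\frac{\IM_{\{j\in J\}}}{|J|}\quad\text{if }H\le h,\qquad
w_j(H)=\frac1{|J|}\sum_{i\in J}\frac m{nH}K\Big(\frac{t_j-t_i}H\Big)\quad\text{if }H>h.
$$
Take a $C^\infty$ function $\chi:\RM\to[0,1]$ equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. The residuals $e_j$ are sorted by size through
$$
f_0(x)=x\chi(x),\qquad f_l(x)=x\big(\chi(2^{-l}x)-\chi(2^{1-l}x)\big),\quad l\ge1.
$$
Let $\Lambda$ be the largest integer with $2^{q\Lambda}\le n$. Level $l\le\Lambda$ receives the bandwidth
$$
H_l=H_\star\,(2^{ql}/n)^{1/(2\gamma+1)},\qquad H_\star=\tfrac12\big(z_0\wedge(1-z_0)\big),
$$
and we put
\begin{equation}\label{Sa}
\hat S^a=\frac1{|J|}\sum_{j\in J}T_j+\sum_{l=0}^\Lambda\sum_jw_j(H_l)f_l(e_j)-\sum_jw_j(H_0)\Psi_j.
\end{equation}

It remains to choose $a$. Fix a countable subset of $C_c^\infty(\RM)$ that is dense in it for the supremum norm. Let $a_1,a_2,\dots$ list the pairs $(m,\psi)$ with $\psi$ in this subset, and set
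$$
|a|=m+\max_{0\le i\le r+1}\sup_x(1+|x|)^i|\psi^{(i)}(x)|,\qquad
\cA_n=\{a_i:\ i\le\ln n,\ |a_i|\le\ln n\}.
$$
Let $\hat v_a$ be the mean of $\frac m2(T_{2j}-T_{2j-1})^2$ over those $j$ for which blocks $2j-1$ and $2j$ lie in $(z_0+h,z_0+2h]$. For $n$ large, let $\hat a$ be the first minimizer of $\hat v_a$ in $\cA_n$. Our estimator is
\begin{equation}\label{est}
\hat S_n=\hat S^{\hat a}.
\end{equation}
It does not depend on $\delta$, $g_\star$, $g^\star$ or the class $\cP$. Below, $\eta\sim\cN(0,1)$.

\begin{theo}\label{lower}
Assume (\ref{H}). For every $\cP\subset\cP_q$ with $I(\cP)<\infty$,
$$
\liminf_{n\to\infty}\inf_{\tilde S}\cR_n(\tilde S,\cP)\ge
\EM\left|\frac\delta{2g_\star}+\frac\eta{\sqrt{2I(\cP)}}\right|,
$$
where $\tilde S$ ranges over all estimators.
\end{theo}

\begin{theo}\label{upper}
Assume (\ref{H}). For every nonempty weakly closed $\cP\subset\cP_q$, the estimator (\ref{est}) satisfies
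$$
\limsup_{n\to\infty}\cR_n(\hat S_n,\cP)\le
\EM\left|\frac\delta{2g_\star}+\frac\eta{\sqrt{2I(\cP)}}\right|.
$$
\end{theo}

As $\delta\to0$ the common bound tends to $(\pi I(\cP))^{-1/2}$. The laws of variance at most one form a closed subset of $\cP_q$ with $I(\cP)=1$, which gives back the constant of \citet{brua}. Taking $\cP=\{P\}$ with $I(P)<\infty$ shows that nothing is lost by not knowing $P$. For the whole class, lemma \ref{ground} gives the following.

\begin{coro}
Assume (\ref{H}), and let $\lambda_q$ be the smallest eigenvalue of $-d^2/dx^2+|x|^q$ on $L^2(\RM)$. Then
$$
\lim_{\delta\to0}\lim_{n\to\infty}\inf_{\tilde S}\cR_n(\tilde S,\cP_q)
=\lim_{\delta\to0}\lim_{n\to\infty}\cR_n(\hat S_n,\cP_q)
=\frac1{\sqrt{2\pi q}}\left(\frac{q+2}{2\lambda_q}\right)^{\frac12+\frac1q}.
$$
\end{coro}

At $q=2$, where $\lambda_2=1$, this expression equals $1/\sqrt\pi$.

\begin{remark}
The kernel estimator of \citet{brua}, which averages $N\sim2nh$ observations, has unbounded normalized risk over $\cP_q$. Let $S=0$, and let $P$ put mass $1/(2N)$ at each of $\pm N^{1/q}$ and the rest at $0$. With probability at least $\exp(-1)$, exactly one of the $N$ noises is nonzero. The error is then of order $N^{-1/q'}\gg N^{-1/2}$.
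\end{remark}

\section{Case of a rougher scale or heavier tails}

Condition (\ref{H}) is now dropped, so $\beta>1$, $\gamma>0$ and $q\in(1,2)$ are arbitrary. Recall that the risk (\ref{risk}) is normalized by $n^\varrho$, with $\varrho$ given in (\ref{rho}).

\begin{theo}\label{ratelower}
One has
$$\liminf_{n\to\infty}\inf_{\tilde S}\cR_n(\tilde S,\cP_q)>0.$$
This remains true if the risk is restricted to laws with a density and to functions $S\in\cU_\delta$ with $\|S\|_\beta\le\delta$.
\end{theo}

\begin{theo}\label{rateupper}
The estimator (\ref{Sa}) with $m=7$ and $\psi=0$ satisfies
$$\limsup_{n\to\infty}\cR_n(\hat S^{(7,0)},\cP_q)<\infty.$$
\end{theo}

There are thus three regimes, with no logarithmic factor on their boundaries:
$$
\varrho=\begin{cases}
\beta/(2\beta+1)&\text{if }\gamma\ge\beta\text{ and }\beta(q'-2)\le1,\\[2pt]
\beta/\big(q'\beta+1-\gamma(q'-2)\big)&\text{if }\gamma<\beta\text{ and }\gamma(q'-2)\le1,\\[2pt]
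1/q'&\text{if }(\beta\wedge\gamma)(q'-2)\ge1.
\end{cases}
$$
The lower bound holds on $\cU_\delta$, which is contained in the class at every bandwidth. Hence, on $\cU_\delta$ as well as on $\cU_\delta(n^{-1/(2\beta+1)})$, \emph{the rate $n^{\beta/(2\beta+1)}$ is attainable over $\cP_q$ if and only if $q\ge(2\beta+1)/(\beta+1)$ and $\gamma\ge\beta$.} For $\beta\le2$ the ordinary H\"older ball $\{\|S\|_\beta\le\delta\}$ lies in $\cU_\delta$, so its minimax rate is also $n^\varrho$.

Outside (\ref{H}), including its boundary, we determine the rate but not the constant.

\section{Proof of the theorems}

The letters $C$ and $c$ denote positive constants depending only on $\beta,\gamma,q,\delta,g_\star,g^\star,z_0,K,\chi$. We write $C_a$ for any constant of the form $C|a|^C$. Bounds involving $C_a$ hold for $n$ large, uniformly in $P\in\cP_q$, $g\in\cG_\gamma$, $S\in\cU_\delta(h)$ and $|a|\le\ln n$. In particular
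\begin{equation}\label{polylog}
\sum_{a\in\cA_n}C_an^{-c}\longrightarrow0.
\end{equation}
Put $b=\delta/(2g_\star)$ and $\kappa=(2\gamma+1)/q'-\gamma$. If $\gamma\le\beta$, then $D=q'(\beta+\kappa)$, so
\begin{equation}\label{kappa}
n^{-1/q'}h^{-\kappa}=h^\beta\qquad(\gamma\le\beta).
\end{equation}
Since $\frac12(|t+x|+|t-x|)=|t|\vee|x|$, we have for $\sigma\ge0$
$$
\Gamma(x,\sigma):=\EM|x+\sigma\eta|=\EM\big(|x|\vee\sigma|\eta|\big).
$$
This function is nondecreasing in $|x|$ and in $\sigma$, and $1$-Lipschitz in $\sigma$.

\subsection{Proof of theorem \ref{lower}}

Fix $P\in\cP$ with density $p$ and $I=I(P)<\infty$, and take $g\equiv g_\star$. Let $d=h^{(1+\beta)/2}$, so that $h^\beta\ll d\ll h$. Choose smooth functions $U,V$ with values in $[0,1]$ and derivatives bounded by $2/d$, such that
\begin{itemize}
\item $V(x)=1$ for $|x-z_0|\le h$, and $V(x)=0$ for $|x-z_0|\ge h+d$;
\item $U(z_0)=1$, and $U(x)=0$ for $|x-z_0|\ge d$.
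\end{itemize}
For $u$ in a finite set $F\subset\RM$ put
$$S_{u,\pm}=g_\star h^\beta(uV\pm bU).$$
The integral defining $\cU_\delta(h)$ is at most $2g_\star bh^\beta=\delta h^\beta$ in absolute value, and $\|S_{u,\pm}'\|=O(h^\beta/d)\to0$. So $S_{u,\pm}\in\cU_\delta(h)$ for large $n$.

Let $Q_{n,u}$ be the law of the variables
$$g_\star\big(u(nh)^{-1/2}\IM_{\{|x_k-z_0|\le h\}}+\xi_k\big),\qquad 1\le k\le n.$$
Their means differ from $S_{u,\pm}(x_k)$ at $O(nd)$ points, each time by $O(h^\beta)$. We have $\int(\sqrt{p(x-t)}-\sqrt{p(x)})^2dx\le It^2/4$, and the squared Hellinger distance is subadditive over products. The squared Hellinger distance between $Q_{n,u}$ and the law of the data under $S_{u,\pm}$ is therefore $O(ndh^{2\beta})=O(d/h)$. Hence their total variation distance tends to zero.

Let $\tilde S_n$ be any sequence of estimators and put $\tilde u_n=\varphi_n\tilde S_n/g_\star$. The normalized loss at $S_{u,\pm}$ is $|\tilde u_n-u\mp b|$. For $A>0$,
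$$
\tfrac12\big(|t-b|\wedge2A\big)+\tfrac12\big(|t+b|\wedge2A\big)\ge\ell_A(t):=(|t|\vee b)\wedge A.
$$
Truncate the loss at $2A$, pass to $Q_{n,u}$ and average over the two signs. This gives
$$
\cR_n(\tilde S_n,\cP)\ge\max_{u\in F}\int\ell_A(\tilde u_n-u)\,dQ_{n,u}-o(1).
$$
A location family with finite information is differentiable in quadratic mean, and the window holds $2nh+O(1)$ points. So $(Q_{n,u})_{u\in\RM}$ is locally asymptotically normal with information $2I$. The loss $\ell_A$ is continuous and nondecreasing in $|t|$. The H\'ajek--Le Cam minimax theorem \citep[Theorem 3.11.5]{vw} then states that
$$
\sup_{F\text{ finite}}\liminf_{n\to\infty}\max_{u\in F}\int\ell_A(\tilde u_n-u)\,dQ_{n,u}\ge\EM\ell_A\big(\eta/\sqrt{2I}\big).
$$
Letting $A\to\infty$, we get $\liminf_n\cR_n(\tilde S_n,\cP)\ge\Gamma(b,(2I)^{-1/2})$. It remains to let $I(P)$ tend to $I(\cP)$.\qed

\subsection{Proof of theorem \ref{upper}}

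Put $s=g(z_0)$ and let $\xi^j\in\RM^m$ be the noise vector of block $j$. For $a\in\cA_n$ define
$$
T_j^0=T(s\xi^j),\qquad v_a=v_a(P,s)=m\Var T_1^0,\qquad
\zeta_a=\sqrt{\frac m{|J|}}\sum_{j\in J}(T_j^0-\EM T_j^0).
$$
The $T_j^0$ are i.i.d., and $\EM(T_1^0)^4\le C_a$ by lemma \ref{blocks}.

For blocks lying in $[z_0-2h,z_0+2h]$ consider the independent variables $R_j=T_j-S(z_0)-T_j^0$. As $\gamma>1$, lemma \ref{blocks} gives $\|R_j\|_{L^1}\le C_ah$ and $\|R_j\|_{L^4}\le C_a$. By H\"older's inequality,
\begin{equation}\label{Rj}
\|R_j\|_{L^2}\le\|R_j\|_{L^1}^{1/3}\|R_j\|_{L^4}^{2/3}\le C_ah^{1/3}.
\end{equation}
Since $m|J|=2\varphi_n^2+O(m)$, it follows that
$$
\EM\left|\frac{\varphi_n}{|J|}\sum_{j\in J}(T_j-\EM T_j)-\frac{\zeta_a}{\sqrt2}\right|\le C_an^{-c}.
$$
Under (\ref{H}) the sequence $\tau_n$ of lemma \ref{key} satisfies $\varphi_n\tau_n\le2n^{-c}$. That lemma therefore yields
\begin{equation}\label{expansion}
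\EM\left|\varphi_n\big(\hat S^a-S(z_0)\big)-\varphi_nB_n-\frac{\zeta_a}{\sqrt2}\right|\le C_an^{-c},
\qquad|\varphi_nB_n|\le\frac\delta2,
\end{equation}
where $B_n$ is not random and does not depend on $a$.

We use the mean central limit theorem in the following form \citep{goldstein}. If $X_1,\dots,X_N$ are i.i.d.\ and centered with variance $v>0$, the Wasserstein distance $W_1$ between the law of $N^{-1/2}\sum X_j$ and $\cN(0,v)$ is at most $\EM|X_1|^3/(v\sqrt N)$. This distance is also at most $2\sqrt v$. It is thus at most $(4\EM|X_1|^3)^{1/3}N^{-1/6}$ for every $v\ge0$. Consequently
\begin{equation}\label{clt}
\frac1s\,\EM\left|\varphi_nB_n+\frac{\zeta_a}{\sqrt2}\right|\le\Gamma\left(b,\frac{\sqrt{v_a}}{s\sqrt2}\right)+C_an^{-c}.
\end{equation}

The choice $\hat a$ depends only on observations with $x_k>z_0+h$, so it is independent of all the $\zeta_a$. We bound the remainder in (\ref{expansion}) at $a=\hat a$ by the sum of the remainders over $\cA_n$, and apply (\ref{clt}) conditionally on $\hat a$. By (\ref{polylog}),
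\begin{equation}\label{selected}
\frac{\varphi_n}s\,\EM|\hat S_n-S(z_0)|\le\EM\,\Gamma\left(b,\frac{\sqrt{v_{\hat a}}}{s\sqrt2}\right)+o(1),
\end{equation}
uniformly in $(P,g,S)$.

By (\ref{Rj}) and the Cauchy--Schwarz inequality, replacing each $T_j$ by $T_j^0$ in $\hat v_a$ changes it by at most $C_ah^{1/3}$ in $L^1$. After this replacement it is a mean of at least $nh/(4m)$ i.i.d.\ variables with expectation $v_a$ and variance at most $C_a$. Hence $\EM|\hat v_a-v_a|\le C_an^{-c}$, and
$$
\EM\Big(\sqrt{v_{\hat a}}-\min_{a\in\cA_n}\sqrt{v_a}\Big)\le
\Big(2\sum_{a\in\cA_n}\EM|\hat v_a-v_a|\Big)^{1/2}\longrightarrow0
$$
uniformly. So $v_{\hat a}$ may be replaced by $\min_{a\in\cA_n}v_a$ in (\ref{selected}). Lemma \ref{dini} now gives $\limsup_n\cR_n(\hat S_n,\cP)\le\Gamma(b,(2I(\cP))^{-1/2})$.\qed

\subsection{Proof of theorem \ref{ratelower}}

Suppose that two triples $(S_i,g_i,P_i)$, $i=0,1$, give the laws $Q_0,Q_1$ to the data. Under one of them any estimator has mean absolute error at least
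$$\tfrac12|S_1(z_0)-S_0(z_0)|\int dQ_0\wedge dQ_1.$$
Moreover $\int dQ_0\wedge dQ_1\ge\frac12\exp(-\mathrm{KL}(Q_1,Q_0))$, where $\mathrm{KL}$ is the Kullback--Leibler divergence \citep[Lemma 2.6]{tsybakov}. We always take $S_0=0$ and $g_0\equiv g_\star$. Since $\varphi_n^{-1}=h^\beta\vee n^{-1/q'}$, it suffices to obtain the two lower bounds $ch^\beta$ and $cn^{-1/q'}$.

Let $V:\RM\to[0,1]$ be smooth, supported in $[-1,1]$ and equal to $1$ near $0$. Put $V_h(x)=V((x-z_0)/h)$. Then
$$\|h^\beta V_h\|_\beta\le C,\qquad\|h^\gamma V_h\|_\gamma\le C,\qquad h^\beta|V_h(x)-1|\le C|x-z_0|^\beta.$$
So every small enough multiple of $h^\beta V_h$ belongs to $\cU_\delta\cap\{\|S\|_\beta\le\delta\}$. Below, $\varepsilon>0$ is a small constant.

\emph{The bound $ch^\beta$ for $\gamma>\beta$.} Take $P_0=P_1=\cN(0,1)\in\cP_q$, $g_1=g_0$ and $S_1=\varepsilon h^\beta V_h$. Then $\mathrm{KL}(Q_1,Q_0)\le Cnh^{2\beta+1}=C$.

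\emph{The bound $ch^\beta$ for $\gamma\le\beta$.} Here a change of scale hides the change of mean. Put $\alpha=(nh^{2\gamma+1})^{-1}$, which is at most $1$ because $D\ge2\gamma+1$. Let $G$ have the gamma law with shape $\alpha$ and scale $1$. Then
$$\EM|G-\alpha|^q\le\EM|G-\alpha|+\Var G\le3\alpha.$$
With $\sigma=(3\alpha)^{-1/q}$, the law $P_0=P_1$ of $\sigma(G-\alpha)$ therefore belongs to $\cP_q$. Take
$$g_1=g_\star(1+\varepsilon h^\gamma V_h)\in\cG_\gamma,\qquad S_1=\sigma\alpha(g_1-g_\star).$$
By (\ref{kappa}), $\sigma\alpha h^\gamma=3^{-1/q}n^{-1/q'}h^{-\kappa}=3^{-1/q}h^\beta$. Thus $S_1=3^{-1/q}g_\star\varepsilon h^\beta V_h$.

Under hypothesis $i$ we have $y_k+\sigma\alpha g_\star=\sigma g_i(x_k)G_k$, where the $G_k$ are independent copies of $G$. For $\lambda\ge1$ the divergence of the law of $\lambda G$ from that of $G$ is $\alpha(\lambda-1-\ln\lambda)\le\alpha(\lambda-1)^2/2$. At most $3nh$ design points are affected, so
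$$\mathrm{KL}(Q_1,Q_0)\le\tfrac32nh\,\alpha\,\varepsilon^2h^{2\gamma}=\tfrac32\varepsilon^2.$$

\emph{The bound $cn^{-1/q'}$.} This is the rare jump argument of mean estimation \citep[see][]{dllo}. Let $Z\sim\cN(0,1/4)$, let $X$ be an independent Bernoulli variable with mean $1/n$, and put $A=n^{1/q}/4$. Let $P_0$ and $P_1$ be the laws of $Z$ and $Z+A(X-1/n)$. Both belong to $\cP_q$ by Minkowski's inequality. Take $g_1=g_0$ and $S_1\equiv g_\star A/n=g_\star n^{-1/q'}/4$. The two samples are $g_\star Z_k$ and $g_\star(Z_k+AX_k)$. They coincide with probability $(1-1/n)^n\ge1/4$, so $\int dQ_0\wedge dQ_1\ge1/4$.\qed

\subsection{Proof of theorem \ref{rateupper}}

For $a=(7,0)$ the $T_j$, $j\in J$, are independent, and their variances are bounded by lemma \ref{blocks}. Lemma \ref{key} gives
$$\EM|\hat S^a-S(z_0)|\le\tfrac12\delta h^\beta+C(nh)^{-1/2}+C\tau_n.$$
We have $(nh)^{-1/2}\le h^\beta$ because $D\ge2\beta+1$, and $\tau_n\le n^{-1/q'}+h^\beta$. The right side is therefore at most $C\varphi_n^{-1}$.\qed

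\appendix
\section{Appendix}

The conventions of section 5 remain in force. With $|\xi^j|$ the vector of absolute values of the noises in block $j$, put
$$
Y_j=2(\delta^{-1}+g^\star)\Big(1+\max_{(j-1)m<k\le jm}|\xi_k|\Big),\qquad Z_j=1+M(|\xi^j|).
$$
The $Y_j$ are identically distributed and larger than $1$.

\begin{lemma}\label{blocks}
One has $\EM Y_j^q\le C_a$ and $\EM Z_j^4\le C$. For all $j$ and all $s\in[g_\star,g^\star]$,
\begin{gather}
|e_j|\le Y_j,\qquad|e(s\xi^j)|\le Y_j,\qquad|T(s\xi^j)|\le C_aZ_j,\label{dom}\\
|e_j-e(g(t_j)\xi^j)|+|\Psi_j-\Psi(g(t_j)\xi^j)|\le C_an^{-(\gamma\wedge1)}Y_j.\label{freeze}
\end{gather}
If block $j$ lies in $[z_0-2h,z_0+2h]$, then
$$|T_j-S(z_0)|\le C_aZ_j,\qquad|T_j-S(z_0)-T(g(z_0)\xi^j)|\le C_ah^{\gamma\wedge1}Y_j.$$
\end{lemma}

\begin{proof}
Bounding the maximum of the $|\xi_k|^q$ by their sum gives $\EM Y_j^q\le Cm$. The median of $|\xi_1|,\dots,|\xi_7|$ exceeds $t$ only if four of them do, which has probability at most $35t^{-4q}$. As $q>1$, its fourth moment is bounded, and so is that of $Z_j$.

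Adding a constant to all coordinates adds it to $M$ and $T$, and leaves $e$ and $\Psi$ unchanged. For the maximum norm, $M$ is $1$-Lipschitz, $e$ is $2$-Lipschitz with $e(0)=0$, and $\Psi$ and $T$ are $C_a$-Lipschitz. Also $M$ is monotone, odd and positively homogeneous, so $|T(u)|\le M(|u|)+\|\psi\|$. All the remaining claims follow from these properties and from the bounds
$$
|y_k-S(x)|\le\delta^{-1}+g^\star|\xi_k|,\qquad
|y_k-S(x)-g(x)\xi_k|\le C|x_k-x|^{\gamma\wedge1}(1+|\xi_k|),
$$
applied with $x=t_j$ or $x=z_0$.
\end{proof}

\begin{lemma}\label{weights}
For $H_0\le H\le H_\star$ one has $\sum_j|w_j(H)|\le C$ and $\sum_jw_j^2(H)\le C_a/(n(H\vee h))$. If moreover $H>h$, then for every function $f$
$$
\Big|\sum_jw_j(H)f(t_j)-\frac1{|J|}\sum_{j\in J}f(t_j)\Big|\le C_a\|f\|_\gamma H^\gamma.
$$
\end{lemma}

\begin{proof}
For $H\le h$ use $|J|\ge nh/m$. Now let $H>h$ and $i\in J$. For large $n$ we have $m/(nH)\le1$, and $[t_i-H,t_i+H]$ lies between the first and the last $t_j$. The numbers $\frac m{nH}K((t_j-t_i)/H)$ are bounded by $Cm/(nH)$, and at most $CnH/m$ of them are nonzero. Averaging over $i$ gives the first two bounds.

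Expand $f$ at $t_i$ to order $r$. The remainder is at most $\|f\|_\gamma H^\gamma$ on the support of the kernel. The polynomial part produces Riemann sums of step $m/(nH)$ for the Lipschitz functions $u^kK(u)$, $0\le k\le r$. Hence
$$
\Big|\sum_j\frac m{nH}K\Big(\frac{t_j-t_i}H\Big)f(t_j)-f(t_i)\Big|\le C\|f\|_\gamma\Big(H^\gamma+\frac m{nH}\Big).
$$
Since $H\ge H_0$, we have $1/(nH)\le CH^{2\gamma}$. Averaging over $i\in J$ ends the proof.
\end{proof}

\begin{lemma}\label{key}
Put $B_n=\frac12\int_{-1}^1(S(z_0+hu)-S(z_0))du$ and
$$
\tau_n=n^{-1/q'}+h^\beta\ \text{ if }\gamma\le\beta,\qquad
\tau_n=n^{-1/q'}+n^{-\gamma/(2\gamma+1)}\ \text{ if }\gamma>\beta.
$$
Then
$$
\EM\Big|\hat S^a-S(z_0)-B_n-\frac1{|J|}\sum_{j\in J}(T_j-\EM T_j)\Big|\le C_a\tau_n.
$$
\end{lemma}

\begin{proof}
Let $\bar S$ be the mean of $S(x_k)$ over the blocks of $J$. The corresponding cells $(x_{k-1},x_k]$ form an interval whose endpoints are within $Cm/n$ of $z_0\pm h$. As $S$ is Lipschitz,
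$$|\bar S-S(z_0)-B_n|\le Cm/n\le C_a\tau_n.$$
The mean of the observations in block $j$ is $T_j+e_j-\Psi_j$, and the noise is centered. Therefore
$$\hat S^a-\bar S-\frac1{|J|}\sum_{j\in J}(T_j-\EM T_j)=A-A',$$
where
$$
A=\sum_{l=0}^\Lambda\sum_jw_j(H_l)f_l(e_j)-\frac1{|J|}\sum_{j\in J}\EM e_j,\qquad
A'=\sum_jw_j(H_0)\Psi_j-\frac1{|J|}\sum_{j\in J}\EM\Psi_j.
$$
We bound the means and the standard deviations of $A$ and $A'$ by $C_a\tau_n$.

\emph{The bandwidths.} We claim that for $0\le l\le\Lambda$,
\begin{equation}\label{balance}
\frac{2^{(2-q)l}}{n(H_l\vee h)}\le C\tau_n^2,\qquad\text{and}\qquad
2^{(1-q)l}H_l^\gamma\le C\tau_n\ \text{ if }H_l>h.
\end{equation}
Put $H=H_l\vee h$. Then $2^{ql}\le n(H/H_\star)^{2\gamma+1}$, with equality if $H_l>h$. Since $(2-q)/q=1-2/q'>0$ and $(1-q)/q=-1/q'$, the two left sides are at most $C(n^{-1/q'}H^{-\kappa})^2$ and $Cn^{-1/q'}H^{-\kappa}$ respectively. Now $H_\star\bar h\le H\le1$, where $\bar h=h\vee n^{-1/(2\gamma+1)}$. Whatever the sign of $\kappa$, we get $H^{-\kappa}\le C(1+\bar h^{-\kappa})$. Finally $n^{-1/q'}(1+\bar h^{-\kappa})=\tau_n$. For $\gamma\le\beta$ this follows from $\bar h=h$ and (\ref{kappa}), and for $\gamma>\beta$ from $\bar h=n^{-1/(2\gamma+1)}$. This proves (\ref{balance}).

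\emph{The levels.} Put $\mu_l=2^{(q-1)l}\,\EM\big(Y_1\IM_{\{Y_1\ge2^{l-1}\}}\big)$. Summing a geometric series under the expectation gives
\begin{equation}\label{budget}
\sum_{l\ge0}\mu_l\le C\,\EM Y_1^q\le C_a.
\end{equation}
For $l\ge1$ the function $f_l$ vanishes outside $2^{l-1}<|x|<2^{l+1}$, and $f_0$ vanishes outside $|x|<2$. So at most two of the $f_l$ are nonzero at any point. Moreover
\begin{equation}\label{fl}
|f_l(x)|\le|x|\wedge2^{l+1},\qquad|f_l'(x)|\le C,\qquad|x^if_l^{(i)}(x)|\le C2^l\quad(0\le i\le r+1).
\end{equation}
By (\ref{dom}), on the event $\{Y_j<2^{l-1}\}$ the function $f_l$ and its derivatives vanish at $e_j$ and at $e(s\xi^j)$ for all $s\in[g_\star,g^\star]$. For $l=0$ this event is empty.

\emph{The variance of $A$.} We have
$$\EM f_l^2(e_j)\le2^{l+1}\EM\big(Y_j\IM_{\{Y_j\ge2^{l-1}\}}\big)=2\mu_l2^{(2-q)l}.$$
The blocks are independent, so lemma \ref{weights}, (\ref{balance}) and (\ref{budget}) give
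$$
\Var A\le2\sum_{l=0}^\Lambda\sum_jw_j^2(H_l)\,\EM f_l^2(e_j)
\le C_a\sum_{l=0}^\Lambda\mu_l\frac{2^{(2-q)l}}{n(H_l\vee h)}\le C_a\tau_n^2.
$$

\emph{The mean of $A$.} Since $\sum_{l\le\Lambda}f_l(x)=x\chi(2^{-\Lambda}x)$, and $w_j(H_l)=w_j(h)$ when $H_l\le h$,
\begin{equation}\label{meanA}
\EM A=\sum_{l\le\Lambda:\,H_l>h}\ \sum_j\big(w_j(H_l)-w_j(h)\big)\EM f_l(e_j)
-\frac1{|J|}\sum_{j\in J}\EM\big[e_j\big(1-\chi(2^{-\Lambda}e_j)\big)\big].
\end{equation}
The last term is at most $2^{(1-q)\Lambda}\EM Y_1^q\le C_an^{-1/q'}$ in absolute value, because $2^{q\Lambda}>n/4$.

For $s\in[g_\star,g^\star]$ let $F_l(s)=\EM f_l(e(s\xi^1))=\EM f_l(s\,e(\xi^1))$. Differentiating under the expectation and using (\ref{fl}), we get
$$|F_l^{(i)}(s)|\le C2^l\,\PM(Y_1\ge2^{l-1})\le C\mu_l2^{(1-q)l},\qquad0\le i\le r+1.$$
By the chain rule, $\|F_l\circ g\|_\gamma\le C\mu_l2^{(1-q)l}$. From (\ref{freeze}) and $|f_l'|\le C$ we also have
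$$
|\EM f_l(e_j)-F_l(g(t_j))|\le C_an^{-(\gamma\wedge1)}\EM\big(Y_j\IM_{\{Y_j\ge2^{l-1}\}}\big)
=C_an^{-(\gamma\wedge1)}\mu_l2^{(1-q)l}.
$$
Here $n^{-(\gamma\wedge1)}\le CH_l^\gamma+n^{-1}$. By lemma \ref{weights} and (\ref{balance}), the term of level $l$ in (\ref{meanA}) is thus bounded by
$$C_a\mu_l2^{(1-q)l}(H_l^\gamma+n^{-1})\le C_a\mu_l\tau_n.$$
Summing with (\ref{budget}) gives $|\EM A|\le C_a\tau_n$.

\emph{The term $A'$.} Since $|\Psi_j|\le C_a$, lemma \ref{weights} and (\ref{balance}) with $l=0$ give $\Var A'\le C_a\tau_n^2$. If $H_0\le h$, then $\EM A'=0$. Otherwise consider
$$F(s)=\EM\Psi(s\xi^1)=\frac1m\sum_{k=1}^m\EM\,\psi\big(s(\xi_k-M(\xi^1))\big).$$
As $|x^i\psi^{(i)}(x)|\le|a|$ for $i\le r+1$, we have $\|F\circ g\|_\gamma\le C_a$. Then (\ref{freeze}), lemma \ref{weights} and (\ref{balance}) give $|\EM A'|\le C_a(H_0^\gamma+n^{-1})\le C_a\tau_n$.
\end{proof}

\begin{lemma}\label{dini}
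Let $v_a(P,s)=m\Var T(s\xi^1)$. If $\cP\subset\cP_q$ is nonempty and weakly closed, then
$$
\limsup_{n\to\infty}\ \sup_{P\in\cP}\ \sup_{g_\star\le s\le g^\star}\ \min_{a\in\cA_n}\frac{v_a(P,s)}{s^2}\le\frac1{I(\cP)}.
$$
\end{lemma}

\begin{proof}
Fix $v>1/I(\cP)$ and a point $(P,s)$. Let $\theta$ be the expectation of the median of $s\xi_1,\dots,s\xi_7$, and put $u_k=s\xi_k-\theta$. The law of $u_1$ has information $I(P)/s^2$. By (\ref{fisher}) there is $\psi\in C_c^\infty(\RM)$ with
$$\EM\psi'(u_1)=1,\qquad\EM\psi^2(u_1)<s^2v.$$
With $u=(u_1,\dots,u_m)$, Taylor's formula gives
$$
T(s\xi^1)-\theta=\frac1m\sum_{k=1}^m\psi(u_k)+M(u)\Big(1-\frac1m\sum_{k=1}^m\psi'(u_k)\Big)+R,
\qquad|R|\le\tfrac12\|\psi''\|M(u)^2.
$$
Both $M(u)$ and the factor in parentheses are means of i.i.d.\ centered variables with a fourth moment. They are therefore $O(m^{-1/2})$ in $L^4$, and the last two terms are $O(1/m)$ in $L^2$. Hence $m\Var T(s\xi^1)\to\Var\psi(u_1)<s^2v$ as $m\to\infty$.

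Fix $m$ with $m\Var T(s\xi^1)<s^2v$. Replacing $\psi$ by $\tilde\psi$ changes $T$ by at most $\|\psi-\tilde\psi\|$. So $v_{a_i}(P,s)<s^2v$ for some $a_i$ in our list.

For fixed $a$ the function $v_a$ is continuous on $\cP_q\times[g_\star,g^\star]$, because $T$ is continuous and the fourth moment of $T(s\xi^1)$ is uniformly bounded by lemma \ref{blocks}. The open sets $\{v_{a_i}(P,s)<s^2v\}$ thus cover the compact set $\cP\times[g_\star,g^\star]$. Finitely many of them suffice, and the corresponding $a_i$ all belong to $\cA_n$ for large $n$.
\end{proof}

The reduction of the next problem to an eigenvalue problem is known \citep[see][]{huber,ernst}. We include the short computation.

\begin{lemma}\label{ground}
One has $I(\cP_q)=2q\big(2\lambda_q/(q+2)\big)^{1+2/q}$.
\end{lemma}

\begin{proof}
The number $\lambda_q$ is the minimum of $\int(u'^2+|x|^qu^2)dx$ subject to $\int u^2=1$. It is attained at a positive even function $u_q$. Put $\omega=\int|x|^qu_q^2$. Stationarity under dilations gives $\int u_q'^2=q\omega/2$, whence $\omega=2\lambda_q/(q+2)$.

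Let $\xi$ have a law $P\in\cP_q$ with $I(P)<\infty$. Taking for $u$ the square root of the density of $\omega^{1/q}\xi$, we get
$$\frac{q\omega}2+\omega=\lambda_q\le\frac{I(P)}{4\omega^{2/q}}+\omega,$$
that is, $I(P)\ge2q\,\omega^{1+2/q}$. Equality holds when $\omega^{1/q}\xi$ has density $u_q^2$. In that case $\xi$ is centered and $\EM|\xi|^q=1$.
\end{proof}

\end{document}
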